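\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\lh}{\widehat{\lambda}^{+}_{\min}}
\newcommand{\lp}{\lambda^{+}_{\min}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rk}{rk}

\title{How Wide Is the Double Descent Peak for Discrete Features?\\
An Algebraic--Transcendental Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
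Kuzborskij et al.\ bound the excess risk of gradient descent on least squares by an inverse moment of the smallest non-zero eigenvalue of the sample covariance matrix. They read off double descent from the Bai--Yin law, which describes the typical value of that eigenvalue. We determine when this reading is valid for $n$ examples with $d$ i.i.d.\ symmetric features taking values in a finite alphabet. The Bai--Yin law holds for all inverse moments if and only if the ratios of the letters are algebraic numbers. In that case their noise term has the predicted order outside a window $|d-n|=O(\log n)$. This width is optimal: for every alphabet, the term is at least $n^{cn}$ when $|d-n|\le c\log n$. If one ratio is transcendental, the term is at least $e^{cn^2}$ in a window of width proportional to $n$. For alphabets built from $\pi$ this width is optimal up to a factor $\log^2 n$. For a large class of features, including all that vanish with probability at least $2/3$, lower bounds of the same form hold for the expected excess risk of the converged solution, so no other analysis can remove them.
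\end{abstract}

\section{Introduction}

The test error of least squares peaks when the number of features $d$ is close to the number of examples $n$, and falls again as $d$ grows \cite{bhx,hastie}. Kuzborskij, Szepesv\'ari, Rivasplata, Rannen-Triki and Pascanu \cite{source} trace this \emph{double descent} to the smallest non-zero eigenvalue $\lh$ of the sample covariance matrix. In their Theorem~3, label noise of variance $\sigma^2$ contributes at most
\begin{equation}\label{eq:source}
\frac{4\sigma^2}{n}\,\E\big[(\lh)^{-2}\big]
\end{equation}
to the expected excess risk of Gradient Descent (GD), however long it runs. They also prove a high-probability lower bound of Bai--Yin type on $\lh$, and use it to describe how \eqref{eq:source} varies with $d$.

A bound that holds with high probability does not control an inverse moment. The case of most interest is that of discrete features, such as binary, quantized or sparse ones. Their sample covariance is singular with positive probability even when $n\gg d$, so the inverse moments of its smallest eigenvalue are infinite. Because \eqref{eq:source} uses the smallest \emph{non-zero} eigenvalue, it is finite. Its size depends on how often the design is extremely close to losing rank without doing so. We show that this is decided by the arithmetic of the feature values.

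\paragraph{Our contributions:}
Section~\ref{sec:upper} shows that for algebraic alphabets the Bai--Yin prediction is valid in expectation once $|d-n|\ge C\log\max\{n,d\}$. There the noise part of the expected risk agrees with its Gaussian value up to a factor $1+O(1/|d-n|)$. Section~\ref{sec:lower} contains the main result, a lower bound. It shows that the logarithmic window is necessary for every alphabet, and that a window of linear width is necessary for every transcendental one. Section~\ref{sec:width} derives the consequences for \eqref{eq:source} and for the risk itself.

\paragraph{Notation:}
The random variable $\xi$ is symmetric, has variance one, and has finite support $\sA$, the \emph{alphabet}. Its Shannon entropy and min-entropy are
\[
H=-\sum_{a\in\sA}\P(\xi=a)\log\P(\xi=a),\qquad h=-\log\max_{a\in\sA}\P(\xi=a),
\]
so $0<h\le H$. The matrix $Z\in\R^{n\times d}$ has i.i.d.\ entries distributed as $\xi$. We put
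\[
k=\min\{n,d\},\qquad N=\max\{n,d\}\ge2,\qquad m=|d-n|.
\]
The smallest non-zero singular value of a matrix $A$ is $s_+(A)$, with $s_+(0)=\infty$, and $A^\dagger$ is its pseudoinverse. Constants $c,C>0$ may depend on the law of $\xi$ and may change from line to line.

The inputs $X_1,\dots,X_n$ are the rows of $X=Z/(\sqrt d\max\sA)$, so they lie in the unit ball, as in \cite{source}. Their covariance is $\Sigma=\lp I$ with $\lp=1/(d\max\sA^2)$, where $\max\sA^2$ is the largest squared letter. The sample covariance is $\widehat\Sigma=X^\top X/n$, and
\[
\lh/\lp=s_+(Z)^2/n .
\]
The labels are $Y_i=X_i^\top w^\star+\varepsilon_i$. The noise variables are independent of each other and of $X$, with mean zero and variance $\sigma^2$.

\section{Related Work}

For Gaussian features, $\E\|Z^\dagger\|_F^2=k/(m-1)$ for $m\ge2$, which gives the familiar curve of expected risk \cite{bhx}. Hastie et al.\ \cite{hastie} obtain the same limit for general i.i.d.\ entries, for the risk conditional on the design. Holzm\"uller \cite{holz} proves a lower bound of Gaussian order for designs that almost surely have full rank. Mourtada \cite{mourtada} bounds inverse moments under a small-ball condition, which excludes discrete laws. Sarkar, Khare and Srivastava \cite{sarkar} give inverse moment bounds for Gaussian matrices, and show that they can fail for sub-Gaussian entries whose density is unbounded near zero. A finite alphabet has no arbitrarily small non-zero values, so that mechanism is absent here.

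For discrete entries, the known lower tail bounds for the least singular value have an additive term $e^{-cN}$ \cite{rv,tikh,dabagia}. It is needed because of exact singularity, whose probability has been studied closely for square matrices \cite{tikh,hsw}. These bounds do not distinguish a zero singular value from a tiny one. Alon and Vu \cite{alonvu} construct invertible sign matrices with least singular value $k^{-(1/2+o(1))k}$, so an event of probability $e^{-cN}$ cannot be discarded from \eqref{eq:source}. On the other hand, one such matrix has probability $2^{-k^2}$, which is too small to give a lower bound. We are not aware of earlier work that determines the order of \eqref{eq:source} for a finite alphabet, even for signs with $n=2d$.

Our proofs borrow several ideas. The upper bound combines the greedy argument of inverse Littlewood--Offord theory \cite{tvinverse} with sample compression \cite{lw}. The contrast between Liouville's inequality and Dirichlet's box principle is classical in transcendence theory. Encoding a computation in a block of a matrix is in the spirit of Valiant \cite{valiant}. Over $\mathbb Z$, for entries that are non-constant modulo every prime, Nguyen and Wood \cite{nw} prove a much stronger form of our Lemma~\ref{lem:index}. The device of following only the primes that divide a non-zero minor comes from that line of work \cite{np,nw}.

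\section{The Noise Term of the Gradient Descent Solution}

Run GD on the loss $\frac1{2n}\sum_i(X_i^\top w-Y_i)^2$ from a fixed $w_0$, with step size $\alpha\in(0,1]$. After $T$ steps,
\[
w_T-w^\star=(I-\alpha\widehat\Sigma)^T(w_0-w^\star)+\big(I-(I-\alpha\widehat\Sigma)^T\big)X^\dagger\varepsilon .
\]
The excess risk is $\mathcal E_T=\frac12\|w_T-w^\star\|_\Sigma^2$. If $\widehat\lambda_i\le1$ are the eigenvalues of $\widehat\Sigma$, then
\begin{equation}\label{eq:risk}
\E\,\mathcal E_T=\frac12\E\big\|(I-\alpha\widehat\Sigma)^T(w_0-w^\star)\big\|_\Sigma^2
+\frac{\sigma^2}{2}\,\E\sum_{i:\,\widehat\lambda_i>0}\frac{\big(1-(1-\alpha\widehat\lambda_i)^T\big)^2}{s_i(Z)^2}.
\end{equation}
As $T\to\infty$, the last term increases to $\sigma^2V/2$, where
\[
V=\E\|Z^\dagger\|_F^2\ \ge\ \E\,s_+(Z)^{-2}.
\]
Thus $\sigma^2V/2$ is the smallest noise term that is valid for all $T$, while \eqref{eq:source} is a multiple of $\E\,s_+(Z)^{-4}$. We study all inverse moments of $s_+(Z)$ together.

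\begin{definition}
The alphabet is \emph{algebraic} if the ratio of any two non-zero letters is an algebraic number. Otherwise it is \emph{transcendental}.
\end{definition}

\subsection{Upper Bound Away from the Interpolation Threshold}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Assume that $\sA$ is algebraic and let $\Theta=\log N$. There is a constant $C$ such that, for every $p\ge1$ and $m\ge Cp\,\Theta$,
\[
\E\,s_+(Z)^{-p}\le C_p\big(\sqrt N-\sqrt{k-1}\big)^{-p},
\]
where $C_p$ depends only on $p$ and $\xi$. Moreover, for $m\ge C\Theta$,
\[
V=\frac km\Big(1+O\Big(\frac1m\Big)\Big).
\]
If instead all ratios of letters lie in $\Q(\pi)$, both statements hold with $\Theta=k\log^2N$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Its main step is a tail bound for $s_+(Z)$ with no additive term. A singular vector with a tiny non-zero singular value cannot be generated by a few of its coordinates, since this would produce a non-zero minor that is too small for Liouville's inequality. Each further example is therefore very unlikely to be nearly orthogonal to that vector.

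\subsection{Lower Bound Near the Interpolation Threshold}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $p>1$, put $g=(p-1)H$, and assume that $g>2h$. The following hold as $k\to\infty$, uniformly in $m\ge0$.
\begin{enumerate}
\item[(a)] For every alphabet there is $\kappa>0$, not depending on $p$, such that
\[
\log\E\,s_+(Z)^{-p}\ge\big(\kappa(g-2h)-o(1)\big)\,k\log k-hmk .
\]
\item[(b)] If the alphabet is transcendental, then
\[
\log\E\,s_+(Z)^{-p}\ge\Big(\frac{(g-2h)^2}{8g}-o(1)\Big)k^2-hmk .
\]
\end{enumerate}
\end{theorem}

Since $H\ge h$, the assumption holds for every $p>3$, and in particular for the exponent $p=4$ of \eqref{eq:source}. The leading constant in (b) depends only on the probabilities of the letters. No assumption is made on how well the letters can be approximated by algebraic numbers.

The proof is given in Appendix~\ref{app:lower}. We prescribe about $2\ell$ columns of a square submatrix, which has probability about $e^{-2h\ell k}$. They are chosen so that the determinant is proportional to $f(R^+)-f(R^-)$, where $R^+$ and $R^-$ are two independent groups of $\ell$ rows and $f$ is a linear form. By the box principle, this difference is $\rho$-small with probability about $\rho$ or more. The difficulty is to show that it is usually not zero, which requires $f$ to be nearly injective. For $\ell$ of order $\log k$ we prove this by counting short vectors in a random lattice over a number field (Appendix~\ref{app:lattice}). A transcendental letter lets us combine order $k/\log k$ such groups without creating new collisions, and so take $\ell$ of order $k$.

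\section{Width of the peak as a function of the alphabet}\label{sec:width}

We first record when the Bai--Yin law may be used inside an expectation.

\begin{cor}\label{cor:by}
Let $n\to\infty$ and $d/n\to y\in(0,\infty)\setminus\{1\}$. Then
\[
\E\big[(\lh/\lp)^{-q}\big]\to|1-\sqrt y|^{-2q}\qquad\text{for every }q>0
\]
if and only if the alphabet is algebraic. For a transcendental alphabet, the left side is $e^{\Omega(n^2)}$ for every sufficiently large $q$.
\end{cor}

\begin{proof}
Convergence in probability is the Bai--Yin law \cite{baiyin}. In the algebraic case, Theorem~\ref{thm:upper} with $p>2q$ gives uniform integrability. In the transcendental case, $m/k$ is bounded, while the leading constant in Theorem~\ref{thm:lower}(b) tends to infinity with $p$.
\end{proof}

Taking $p=4$ and $p=2$ in Theorem~\ref{thm:lower} gives the next statement. For $p=4$ we have $g\ge3h$, and hence $(g-2h)^2/(8gh)\ge1/24$.

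\begin{cor}\label{cor:width}
For every $\xi$ there is $c>0$ such that the following hold for large $k$.
\begin{enumerate}
\item[(i)] The term \eqref{eq:source} is at least $\sigma^2k^{ck}$ when $m\le c\log k$. If the alphabet is transcendental, it is at least $\sigma^2e^{ck^2}$ when $m\le k/25$.
\item[(ii)] Assume that $H>2h$. Then $V\ge k^{ck}$ when $m\le c\log k$. If the alphabet is transcendental, then $V\ge e^{\Omega(k^2)}$ when $m\le\mu k$, for any fixed $\mu<(H-2h)^2/(8Hh)$.
\end{enumerate}
\end{cor}

By (i) and Theorem~\ref{thm:upper}, the window in which \eqref{eq:source} exceeds its Bai--Yin order has width of order exactly $\log k$ for every algebraic alphabet. For a transcendental alphabet with ratios in $\Q(\pi)$, the width lies between $k/25$ and $Ck\log^2k$.

Part (ii) concerns the risk itself, so it limits every possible replacement for \eqref{eq:source} that does not depend on $T$. Its assumption holds whenever $u=\P(\xi=0)\ge2/3$. Indeed, by symmetry,
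\[
H-2h\ge-u\log u-(1-u)\log\tfrac{1-u}{2}+2\log u ,
\]
and the right side is concave, positive at $2/3$, and zero at $1$.

As an example, let $\xi$ be zero with probability $0.9$, and otherwise uniform on a multiple of $\{\pm1,\pm\theta\}$. Let $d=\lceil1.1n\rceil$. If $\theta=22/7$, then $V\to10$, as for Gaussian features. If $\theta=\pi$, then $V\ge e^{cn^2}$, because $(H-2h)^2/(8Hh)>0.16$.

The window can also be made arbitrarily wide while the sub-Gaussian norm stays bounded. Let $\xi$ be zero with probability $1/2$, and otherwise uniform on a multiple of $S\cup(-S)$, where $S\subset[1,1.4]$ is finite and contains $1$ and a transcendental number. Then $|\xi|\le2$, $h=\log2$, and $H\to\infty$ as $|S|\to\infty$. So for any given $\mu$ there are features bounded by $2$ with $V\ge e^{\Omega(k^2)}$ for all $m\le\mu k$.

\section{Conclusion and Future Work}

For discrete features, the account of double descent through $\lh$ is valid in expectation outside a logarithmic window if the alphabet is algebraic. It fails on a whole interval of ratios $d/n$ if the alphabet is transcendental.

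The large expectations come from very rare samples, and so are consistent with the high-probability results of \cite{source,hastie}. They also require very long training, since the last term of \eqref{eq:risk} is at most $\sigma^2\alpha T/(2n)$. When $H>2h$, a useful bound on the expected risk inside the window must therefore depend on $T$.

Our lower bound on $V$ does not cover $H\le2h$. For random signs we have found the order of the width for \eqref{eq:source}, but only an upper bound on the width for $V$. We have also not determined the sharp constants in the widths.

\appendix

\section{Results from the Literature}

Besides the Hanson--Wright inequality and basic algebraic number theory, we use four results.
\begin{enumerate}
\item[(F1)] \cite[Theorem 1.1]{rv} For all $t>0$,
\[
\P\big(s_k(Z)\le t(\sqrt N-\sqrt{k-1})\big)\le(Ct)^{m+1}+e^{-cN}.
\]
\item[(F2)] \cite[Theorem 2.1]{tvcirc} Let $A$ be a $j\times j$ matrix of i.i.d.\ copies of a fixed complex random variable with finite non-zero variance. Then $\P(\smin(A)\le j^{-C})=O(j^{-2})$ for some $C$.
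\item[(F3)] (Marchenko--Pastur law, \cite[Chapter 3]{baisil}) For the same $A$, the empirical distribution of the singular values of $A/\sqrt j$ converges in probability to a law with no atom at zero. A non-zero mean is a rank-one perturbation and does not affect the limit.
\item[(F4)] \cite[Theorem 2]{nestwald} Let $P\in\mathbb Z[x]$ be non-zero, of degree at most $D$, and with the absolute values of its coefficients summing to at most $L$, where $L\ge3$. Then
\[
|P(\pi)|\ge\exp\big(-2\cdot10^6D(\log L+D\log D)(1+\log D)\big).
\]
\end{enumerate}
Transposition preserves singular values, so from now on $Z$ has $N$ rows and $k$ columns.

\section{Upper Bound: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\psi(r)=r\log N$ in the algebraic case, and $\psi(r)=r^2\log^2N$ in the case of $\Q(\pi)$. Let $\mathcal W$ be the finite set of ratios $u/u'$ with $u,u'\in\sA-\sA$ and $u'\ne0$.

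\begin{lemma}\label{lem:liouville}
If $A\in\sA^{k\times k}$ and $W\in\mathcal W^{k\times r}$ with $1\le r\le k$, then $s_+(AW)\ge e^{-C\psi(r)}$.
\end{lemma}

\begin{proof}
Assume $AW\ne0$. After multiplying by a constant, all elements of the finite set $\sA\cdot\mathcal W$ are integers of a fixed number field, or all lie in $\mathbb Z[\pi]$. Each entry of $AW$ is a sum of $k$ of them. Let $\Delta$ be a non-zero minor whose order is the rank of $AW$. It is at most the product of the non-zero singular values in modulus, so $|\Delta|\le(Ck^2)^rs_+(AW)$.

In the algebraic case, the conjugates of $\Delta$ have modulus at most $(Ck^2)^r$, and their product is a non-zero integer. Hence $|\Delta|\ge e^{-Cr\log N}$. In the other case, apply (F4) with $D=Cr$ and $L=(Ck^2)^r$.
\end{proof}

\begin{lemma}[Tail bound with no additive term]\label{lem:tail}
There is $C_1$ such that, with $\epsilon_r=e^{-C_1\psi(r)}$,
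\[
\P\big(s_+(Z)\le\epsilon_r\big)\le\binom Nm e^{-hrm}\qquad\text{for all integers }r\ge1.
\]
For $r>k$ the probability is zero.
\end{lemma}

\begin{proof}
Write $\epsilon=\epsilon_r$. Let $A\in\sA^{k\times k}$, and let $v\perp\ker A$ be a unit vector with $\|Av\|\le\epsilon$. Call $J\subseteq[k]$ \emph{separated} if $|\sum_{i\in J}u_iv_i|>2\sqrt k\,\epsilon$ for every non-zero $u\in(\sA-\sA)^J$. We claim that a maximal separated set $J$ has at least $r$ elements.

Suppose that $|J|<r$. For $i\notin J$, the set $J\cup\{i\}$ is not separated, and a vector $u$ that shows this has $u_i\ne0$. Solving for each such $v_i$ gives
\[
v=Wv_J+e,\qquad W\in\mathcal W^{k\times|J|},\qquad\|e\|\le Ck\epsilon .
\]
Hence $\|AWv_J\|\le Ck^2\epsilon$. By Lemma~\ref{lem:liouville} there is $y\in\ker(AW)$ with $\|v_J-y\|\le Ck^2\epsilon\,e^{C\psi(r)}$. (If $J$ is empty, read $Wv_J=Wy=0$.) Since $Wy\in\ker A$,
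\[
1\le\|v-Wy\|\le\|W\|\,\|v_J-y\|+\|e\|\le Ck^3\epsilon\,e^{C\psi(r)}.
\]
This is false for large $C_1$, which proves the claim. In particular, $r\le k$.

Let $x$ be a fresh row. Given its coordinates outside $J$, at most one value of $x_J$ gives $|\langle x,v\rangle|\le\sqrt k\,\epsilon$. Therefore
\begin{equation}\label{eq:slab}
\P\big(|\langle x,v\rangle|\le\sqrt k\,\epsilon\big)\le e^{-hr}.
\end{equation}

Now suppose that $s_+(Z)\le\epsilon$. Among the rows of $Z$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Extend the basis to a set $I$ of $k$ rows. The submatrix $Z_I$ has the same row space as $Z$, so $s_+(Z_I)\le\epsilon$. Let $v$ be a unit right singular vector for $s_+(Z_I)$, chosen as a function of $Z_I$ alone. Every row $x$ of $Z$ satisfies $|\langle x,v\rangle|\le\|Z_Iv\|_1\le\sqrt k\,\epsilon$. For each fixed $I$, condition on $Z_I$ and apply \eqref{eq:slab} to the other $m$ rows. A union bound over $I$ finishes the proof.
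\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $s=s_+(Z)$, $\gamma=\sqrt N-\sqrt{k-1}$ and $r_0=\lceil2h^{-1}\log N\rceil$. For $r\ge r_0$, Lemma~\ref{lem:tail} gives $\P(s\le\epsilon_r)\le e^{-hrm/2}$. Also $\psi(r+1)\le4r\Theta$ for $1\le r\le k$. Splitting into the events $\epsilon_{r+1}<s\le\epsilon_r$, we get
\[
\E\big[(\gamma/s)^p;\,s\le\epsilon_{r_0}\big]\le N^{p/2}\sum_{r=r_0}^k\exp\big(4C_1pr\Theta-hrm/2\big)\le1
\]
when $m\ge Cp\Theta$ with $C$ large. For the remaining part, use (F1), $s\ge s_k(Z)$ and $m\ge p$:
\[
\E\big[(\gamma/s)^p;\,s>\epsilon_{r_0}\big]\le\int_0^\infty pt^{p-1}\min\{1,(C/t)^{p+1}\}\,dt+e^{-cN}\big(\sqrt N/\epsilon_{r_0}\big)^p .
\]
This is bounded in $N$, because $\log(1/\epsilon_{r_0})=O(\log^4N)$. The moment bound follows.

We turn to $V$. Put $\bar m=m+1$. For each $i\le k$, choose an $\bar m$-dimensional subspace orthogonal to all columns other than the $i$th, as a function of those columns. Let $D_i\le CN$ be the squared norm of the projection of column $i$ onto it. Then $\E D_i=\bar m$ and $\operatorname{Var}D_i\le Cm$. By Hanson--Wright, $\P(D_i<\bar m/2)\le2e^{-cm}$.

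Let $\sG$ be the event that $Z$ has rank $k$ and all $D_i\ge\bar m/2$. By (F1) and $m\ge C\log N$, we have $\P(\sG^c)=O(N^{-10})$. The moment bound gives $\E s^{-4}=O(N^2)$. By Cauchy--Schwarz, $\sG^c$ contributes $O(kN^{-4})$ to $V$. On $\sG$, the diagonal entries of $(Z^\top Z)^{-1}$ are
\[
\frac1{D_i}=\frac{2\bar m-D_i}{\bar m^2}+\frac{(D_i-\bar m)^2}{\bar m^2D_i}.
\]
The expectation over $\sG$ of the first term is $1/\bar m+O(N^{-9})$, and that of the second is $O(m^{-2})$. Summing over $i$ gives $V=k/m+O(k/m^2)$.
\end{proof}

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The \emph{size} of a vector over a number field is the largest modulus of a conjugate of one of its entries. The following lemma is proved in Appendix~\ref{app:lattice}.

\begin{lemma}[Few short vectors]\label{lem:short}
Let $F$ be a number field with ring of integers $\sO$. Let $M$ be a $j\times(j+1)$ matrix with i.i.d.\ entries, whose law is fixed, non-constant, and has finite support in $\sO$ containing $0$. With probability $1-o(1)$ as $j\to\infty$, the matrix $M$ has rank $j$, and its row space over $F$ contains at most $e^{o(j\log j)}$ vectors of $\sO^{j+1}$ of size at most $\sqrt j$.
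\end{lemma}

\paragraph{Step 1: reduction to a square matrix.}
Let $a_*$ be a most likely letter, and let $Q$ be the upper left $(k-1)\times(k-1)$ block of $Z-a_*\mathbf 1\mathbf 1^\top$. With probability at least $e^{-h(m+2)k}$, independently of $Q$, all entries of $Z$ outside this block equal $a_*$. Suppose that this happens and that $Q$ is invertible. We claim that $s_+(Z)\le\smin(Q)$.

This is clear if $a_*=0$. If $a_*\ne0$, then $Zx=0$ forces $\mathbf 1^\top x=0$ and then $x=0$, so $Z$ has rank $k$. For a unit vector $y\in\R^{k-1}$, the vector $x=(y,-\mathbf 1^\top y)$ has $\|x\|\ge1$ and $\|Zx\|=\|Qy\|$. The claim follows, and so
\begin{equation}\label{eq:square}
\E\,s_+(Z)^{-p}\ge e^{-h(m+2)k}\,\E\big[\smin(Q)^{-p};\ \det Q\ne0\big].
\end{equation}

Rescale $Q$ by a non-zero constant so that its alphabet $\sB$ contains $1$. This changes the last expectation by a constant factor. The entries of $Q$ have entropy $H$ and equal $0$ with probability $e^{-h}$. Put $\sD=\sB-\sB$. By symmetry of $\sA$, the set $\sD$ contains a non-zero multiple of $\sA$. So if $\sA$ is transcendental, then $\sB$ contains a transcendental number $\theta$.

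\paragraph{Step 2: choice of weights.}
Let $\sR\subset\R$ be the $\Q$-algebra generated by $\sB$ and the inverses of the non-zero elements of $\sD$. There is a homomorphism $\varphi:\sR\to F$ into a real number field. Indeed, the relations among the generators follow from finitely many polynomial equations over $\Q$. This system has a real solution, so by Tarski's transfer principle it has a real algebraic one. The non-zero elements of $\sD$ are units of $\sR$, so $\varphi$ does not vanish on them.

Choose $\delta,\Delta\in\sD$ so that $\varphi(\delta)$ is the smallest positive element of $\varphi(\sD)$ and $\varphi(\Delta)$ is the largest. Put $B=1+\Delta/\delta\in\sR$. Then
\begin{equation}\label{eq:base}
\delta B^i=\delta+\Delta\sum_{0\le s<i}B^s .
\end{equation}
It follows that, for every $b$, the map
\begin{equation}\label{eq:digits}
(u_0,\dots,u_{b-1})\mapsto\varphi\Big(\sum_{i<b}u_iB^i\Big)\quad\text{is injective on }\sB^b .
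\end{equation}
To see this, compare two strings at the highest position where they differ. By the image of \eqref{eq:base} under $\varphi$, that position outweighs all lower ones together.

Fix a positive integer $c_0$ such that $c_0\varphi(B)$ and all elements of $c_0\varphi(\sB)$ lie in $\sO$. After multiplication by $c_0^b$, the values in \eqref{eq:digits} lie in $\sO$ and have size at most $C_0^b$, for a constant $C_0>1$. Set
\[
\kappa=\frac1{3\log C_0},\qquad b=\lfloor\kappa\log k\rfloor,
\]
so that $C_0^b\le k^{1/3}$.

For part (a), put $q=1$ and $\Omega=1$. For part (b), put
\[
\tau=\frac{g-2h}{4g}\in(0,\tfrac14),\qquad q=\lfloor\tau k/b\rfloor,\qquad\Omega=P(\theta),
\]
where $P\in\mathbb Z[x]$ is a non-zero polynomial that vanishes at $\varphi(\theta)$. Then $\Omega\ne0$ and $\varphi(\Omega)=0$. This is the only use of transcendence. In both cases, the $\ell=qb$ \emph{main weights} are $\Omega^tB^i$, for $0\le t<q$ and $0\le i<b$.

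\paragraph{Step 3: a block that enforces the weights.}
Call $\omega_1=1,\omega_2,\dots,\omega_L$ a \emph{program} if for each $t\ge2$ there is a relation $\sum_{s\le t}c_{ts}\omega_s=0$ with $c_{ts}\in\sD$ and $c_{tt}\ne0$.

Given a term $\omega$, we may append a second copy of it, and then $\omega B,\dots,\omega B^{b-1}$ by \eqref{eq:base}. The copy carries the isolated term $\delta$ on the right of \eqref{eq:base}. In part (b), since $\pm1,\pm\theta\in\sD$, we may also obtain $\omega\Omega$ from $\omega$ in $O(1)$ steps. Hence the main weights occur in a program of length $L=\ell+O(q)$, with $O(b)$ non-zero coefficients in each relation.

Define $\Gamma\in\sB^{2L\times(2L-1)}$, with rows indexed by $(t,\pm)$, as follows.
\begin{itemize}
\item For each $t$, one column has entry $1$ in rows $(t,+)$ and $(t,-)$.
\item For each $t\ge2$, one column encodes the $t$th relation. For each non-zero coefficient, write $c_{ts}=u-u'$ with $u,u'\in\sB$, and put $u$ in row $(s,+)$ and $u'$ in row $(s,-)$.
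\end{itemize}
All other entries are zero. By induction on $t$, the left kernel of $\Gamma$ is spanned by the vector $\boldsymbol\omega$ with entry $\pm\omega_t$ at $(t,\pm)$.

Put $j=k-1-2L$. Then $j\sim k$ in part (a) and $j\sim(1-2\tau)k$ in part (b), so $j\ge k/2$ for large $k$. Consider the event that
\[
Q=\begin{pmatrix}M&0\\R&\Gamma\end{pmatrix},\qquad M\in\sB^{j\times(j+1)},\quad R\in\sB^{2L\times(j+1)},
\]
and that the $2(L-\ell)$ rows of $R$ not attached to main weights are zero. This prescribes at most $2\ell k+O(qk)$ entries, of which $O(bL)$ are non-zero. Both $qk$ and $bL$ are $o(\ell k)$, so the event has probability at least
\begin{equation}\label{eq:cost}
e^{-(2h+o(1))\ell k}.
\end{equation}
Condition on it. The remaining rows of $R$ form two $\ell\times(j+1)$ matrices $R^+$ and $R^-$, according to their sign. The entries of $M$, $R^+$ and $R^-$ are still i.i.d.

Let $v\in\sR^{j+1}$ be the vector of signed maximal minors of $M$, so that $Mv=0$. For a matrix $U\in\sB^{\ell\times(j+1)}$ with rows $U_{t,i}$, define
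\[
f(U)=\sum_{t<q}\Omega^tf_t(U),\qquad f_t(U)=\sum_{i<b}B^i\langle U_{t,i},v\rangle .
\]
Then $\boldsymbol\omega^\top Rv=f(R^+)-f(R^-)$. If this number is non-zero, we claim that
\begin{equation}\label{eq:small}
0<\smin(Q)\le\frac{|f(R^+)-f(R^-)|}{\|\boldsymbol\omega\|\,\|v\|}.
\end{equation}
Since $v\ne0$, the matrix $M$ has rank $j$. A left null vector of $Q$ has the form $(y,\lambda\boldsymbol\omega)$ with $y^\top M+\lambda\boldsymbol\omega^\top R=0$. Multiplying by $v$ gives $\lambda=0$, and then $y=0$. So $Q$ is invertible. For the upper bound, choose $y$ so that $y^\top M+\boldsymbol\omega^\top R$ is the orthogonal projection of $\boldsymbol\omega^\top R$ onto $v$, and multiply $Q$ on the left by $(y,\boldsymbol\omega)$.

\paragraph{Step 4: the map $f$ is nearly injective.}
With probability $1-o(1)$, the matrix $c_0\varphi(M)$ satisfies the conclusion of Lemma~\ref{lem:short}. Fix such an $M$. Then $\varphi(v)\ne0$, and the row space of $\varphi(M)$ is $\{z\in F^{j+1}:\langle z,\varphi(v)\rangle=0\}$.

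By \eqref{eq:digits}, the block of rows $(U_{t,i})_{i<b}$ is determined by the vector
\[
z=c_0^b\,\varphi\Big(\sum_{i<b}B^iU_{t,i}\Big)\in\sO^{j+1}.
\]
If two blocks have the same value of $\varphi(f_t)$, their vectors $z$ differ by an element of the row space of size at most $2k^{1/3}\le\sqrt j$. So each value of $\varphi(f_t)$ comes from at most $e^{o(k\log k)}$ blocks.

In part (b), suppose that we know $f(U)$ and the blocks $0,\dots,t-1$. Since $\Omega\ne0$, we then know
\[
\Omega^{-t}\Big(f(U)-\sum_{s<t}\Omega^sf_s(U)\Big)=f_t(U)+\Omega f_{t+1}(U)+\cdots\in\sR .
\]
Since $\varphi(\Omega)=0$, its image under $\varphi$ is $\varphi(f_t(U))$. This leaves at most $e^{o(k\log k)}$ choices for block $t$. In both parts, therefore, each value of $f$ has at most $e^{o(qk\log k)}=e^{o(\ell k)}$ preimages.

\paragraph{Step 5: the box principle.}
By the law of large numbers, there is a set $\mathcal T$ with $\P(R^+\in\mathcal T)\ge1/2$, each of whose elements has probability at most $e^{-(H-o(1))\ell j}$. By Step 4, there is a deterministic $\rho=e^{-(H-o(1))\ell j}$ such that
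\[
\P\big(R^+\in\mathcal T,\ f(R^+)=x\big)\le\rho\qquad\text{for all }x\in\R.
\]
The numbers $f(U)/(\|\boldsymbol\omega\|\|v\|)$ lie in $[-Ck,Ck]$. Divide this range into $I=\lfloor1/(8\rho)\rfloor$ equal intervals. By Cauchy--Schwarz, with probability at least $1/(4I)\ge2\rho$, both $R^+$ and $R^-$ lie in $\mathcal T$ and their normalized values fall in the same interval. The probability that both lie in $\mathcal T$ and have equal values is at most $\rho$. By \eqref{eq:small}, with conditional probability at least $\rho$,
\[
0<\smin(Q)\le Ck\rho .
\]
The conditional expectation of $\smin(Q)^{-p}$ over $\det Q\ne0$ is thus at least $(Ck)^{-p}\rho^{1-p}$. Together with \eqref{eq:square} and \eqref{eq:cost}, this gives
\[
\log\E\,s_+(Z)^{-p}\ge g\ell j-2h\ell k-o(\ell k)-hmk .
\]
In part (a), $\ell\sim\kappa\log k$ and $j\sim k$, which gives the stated bound. In part (b), $\ell\sim\tau k$ and $j\sim(1-2\tau)k$, and
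\[
g\tau(1-2\tau)-2h\tau=\frac{(g-2h)^2}{8g}.
\]
None of the error terms depends on $m$. This proves Theorem~\ref{thm:lower}.\qed

\section{Short Vectors in a Random Lattice: Proof of Lemma~\ref{lem:short}}\label{app:lattice}

In this section $\zeta$ denotes an entry of $M$, and $a$ is a fixed non-zero value of $\zeta$. By (F2), $M$ has rank $j$ with probability $1-o(1)$. Let $\Lambda$ be the intersection of its row space with $\sO^{j+1}$, and let $\Lambda_0\subseteq\Lambda$ be the $\sO$-span of its rows. We first bound the number of cosets of $\Lambda_0$ in $\Lambda$, and then count the short vectors in each coset.

\begin{lemma}\label{lem:index}
As $j\to\infty$, $\log[\Lambda:\Lambda_0]/(j\log j)\to0$ in probability.
\end{lemma}

\begin{proof}
For a non-zero prime ideal $\fp$, let $\sO_\fp$ be the local ring, $\ord$ its valuation, and $|\fp|=\#(\sO/\fp)$. Every matrix over $\sO_\fp$ has a Smith normal form. We call the valuations of its diagonal entries the \emph{exponents} of the matrix. For a matrix $A$ of full row rank, their sum $e_\fp(A)$ is the least valuation of a maximal minor. We have
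\begin{equation}\label{eq:index}
\log[\Lambda:\Lambda_0]=\sum_\fp e_\fp(M)\log|\fp| .
\end{equation}

\emph{Anti-concentration.}
Fix $\eta\in(0,1/10]$. By the central limit theorem, there is an even $K$ such that $S=\sum_{i=1}^K(-1)^i\zeta_i$ satisfies $\P(S=0)\le\eta$, where the $\zeta_i$ are independent copies of $\zeta$. Put
\[
t_\fp=1+\ord(a)+\max\{\ord(s):s\text{ is a non-zero value of }S\}.
\]
Then $t_\fp=1$ for all but finitely many $\fp$.

Call a matrix \emph{rich} if, for every set $I$ of at most $K$ columns and every $i\in I$, some row equals $a$ at $i$ and $0$ on $I\setminus\{i\}$. By a union bound, a random matrix with $u$ rows and at most $3u$ columns is rich with probability $1-O(e^{-cu})$, with constants depending on $\eta$.

Let $A$ be rich. Let $x$ be a vector over $\sO_\fp$ with a unit coordinate, such that $Ax\equiv0\pmod{\fp^{t_\fp}}$. We claim that a fresh random row $r$ satisfies
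\begin{equation}\label{eq:lo}
\P\big(\langle r,x\rangle\equiv0\bmod\fp^{t_\fp}\big)\le\eta .
\end{equation}
Let $I=\{i:\ord(x_i)\le\ord(a)\}$. If $|I|\le K$, richness applied at a unit coordinate gives a row of $A$ whose product with $x$ has valuation $\ord(a)<t_\fp$, a contradiction. So $I$ has a subset $I'$ with $K$ elements. Let $\chi$ be a uniformly random additive character of $\sO_\fp/\fp^{t_\fp}$. By Fourier inversion and H\"older's inequality, the probability in \eqref{eq:lo} is at most
\[
\E_\chi\prod_{i\in I'}|\E_\zeta\chi(x_i\zeta)|
\le\prod_{i\in I'}\big(\E_\chi|\E_\zeta\chi(x_i\zeta)|^K\big)^{1/K}
=\prod_{i\in I'}\P\big(x_iS\equiv0\bmod\fp^{t_\fp}\big)^{1/K}.
\]
By the choice of $t_\fp$, the last product equals $\P(S=0)$. This proves \eqref{eq:lo}.

\emph{A fixed prime.}
Reveal the rows of $M$ one at a time, and suppose that the first $i$ are linearly independent. Their right kernel $\mathcal K_i$ in $\sO_\fp^{j+1}$ is a direct summand of rank $j+1-i$. Column reduction shows that the next row $r$ increases $e_\fp$ by $\min_{x\in\mathcal K_i}\ord\langle r,x\rangle$. The increase is infinite if $r$ depends on the earlier rows.

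The module $\mathcal K_i$ has a basis that restricts to the identity matrix on some $j+1-i$ coordinates. Condition on the other coordinates of $r$, and note that $a\not\equiv0\pmod{\fp^{t_\fp}}$. The probability that the increase is at least $t_\fp$ is then at most $(1-\beta)^{j+1-i}$, where $\beta=\min\{\P(\zeta=0),\P(\zeta=a)\}$. By \eqref{eq:lo}, it is also at most $\eta$ once the revealed rows form a rich matrix. The first $\lfloor j/2\rfloor$ rows are rich with probability $1-o(1)$. Hence
\[
\P\big(e_\fp(M)>t_\fp j\big)\le\sum_{u\ge2}\min\{\eta,(1-\beta)^u\}+o(1).
\]
The sum tends to zero with $\eta$. So for each fixed $\fp$, the sequence $e_\fp(M)/j$ is bounded in probability.

\emph{All primes with $t_\fp=1$.}
Fix $\eta$ again, and consider only pairs $(\fp,t)$ with $t_\fp=1$ and $t\ge1$. Let $\rk_{\fp,t}(A)$ be the number of exponents of $A$ that are less than $t$. It is invariant under transposition. By the Smith form, the reductions modulo $\fp$ of the solutions of $Ax\equiv0\pmod{\fp^t}$ form a subspace of codimension $\rk_{\fp,t}(A)$. So adding a row never lowers $\rk_{\fp,t}$. If $A$ is rich and this subspace is non-zero, then by \eqref{eq:lo} a fresh row raises $\rk_{\fp,t}$ with probability at least $1-\eta$.

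Let $M_i$ and $M_i'$ be the upper left $i\times(i+1)$ and $(i+1)\times(i+1)$ corners of $M$. We pass from $M_i$ to $M_i'$ by adding a row, and from $M_i'$ to $M_{i+1}$ by adding a column. For each pair $(\fp,t)$, put
\[
\nu_i=i-\rk_{\fp,t}(M_i),\qquad\nu_i'=i+1-\rk_{\fp,t}(M_i').
\]
The previous paragraph gives two rules.
\begin{itemize}
\item Always $\nu_i'\le\nu_i+1$. If $M_i$ is rich, then $\nu_i'\le\nu_i$ with conditional probability at least $1-\eta$.
\item Always $\nu_{i+1}\le\nu_i'$. If $(M_i')^\top$ is rich and $\nu_i'\ge1$, then $\nu_{i+1}\le\nu_i'-1$ with conditional probability at least $1-\eta$.
\end{itemize}
If $M_i'$ is invertible over $F$, then also
\begin{equation}\label{eq:mass}
\sum_{\fp,t}\nu_i'\log|\fp|\le\log|\mathrm{Norm}_{F/\Q}\det M_i'|\le C_2\,j\log j ,
\end{equation}
where $C_2$ does not depend on $\eta$.

Put $i_0=\lceil\sqrt j\rceil$. For $i_0\le i\le j$, let $\sG_i$ be the event that, for all $u$ with $i_0\le u\le i$, the matrices $M_u$ and $(M_{u-1}')^\top$ are rich and $M_{u-1}'$ is invertible. This event is determined by $M_i$. By (F2) and the bound on richness, $\P(\sG_j)=1-o(1)$. Define
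\[
\Phi_i=\sum_{\fp,t}\phi(\nu_i)\log|\fp|,\qquad\phi(0)=0,\quad\phi(\nu)=4^\nu\ \text{ for }\nu\ge1 .
\]
Suppose that $M_i'$ is invertible and has a rich transpose. Pairs with $\nu_i'=0$ contribute nothing to $\Phi_{i+1}$. By the second rule and \eqref{eq:mass}, pairs with $\nu_i'=1$ contribute at most $4\eta C_2j\log j$ in conditional expectation. Pairs with $\nu_i'\ge2$ have $\nu_i\ge1$. Therefore
\[
\E[\Phi_{i+1}\mid M_i']\le\big(\tfrac14+\eta\big)\sum_{\fp,t:\ \nu_i\ge1}\phi(\nu_i')\log|\fp|+4\eta C_2\,j\log j .
\]
On $\sG_i$, the first rule gives $\E[\phi(\nu_i')\mid M_i]\le(1+3\eta)\phi(\nu_i)$ whenever $\nu_i\ge1$. Since $(\frac14+\eta)(1+3\eta)\le\frac12$, we obtain
\[
\E[\Phi_{i+1};\sG_{i+1}]\le\tfrac12\,\E[\Phi_i;\sG_i]+4\eta C_2\,j\log j .
\]
On $\sG_{i_0}$ we have $\Phi_{i_0}\le4^{i_0}C_2j\log j$, by \eqref{eq:mass} and $\nu_{i_0}\le\nu'_{i_0-1}\le i_0$. Iterating $j-i_0$ times gives
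\[
\E[\Phi_j;\sG_j]\le(8\eta+o(1))\,C_2\,j\log j .
\]

Finally, $e_\fp(M)=\sum_t\nu_j$ and $\nu\le\phi(\nu)$. By Markov's inequality, the primes with $t_\fp=1$ contribute at most $\sqrt\eta\,j\log j$ to \eqref{eq:index}, except with probability $8C_2\sqrt\eta+o(1)$. The finitely many other primes contribute $O(j)$ in probability. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $A$ consist of the first $j$ columns of $M$, and let $D=[F:\Q]$. Give $(F\otimes_\Q\R)^j$ the Euclidean norm $\|y\|^2=\sum_\iota\|\iota y\|^2$, where $\iota$ runs over the $D$ embeddings of $F$ into $\mathbb C$. In this space of dimension $Dj$, the lattice $\sO^j$ has a fundamental cell of volume at least $c^j$ and diameter at most $C\sqrt j$.

The singular values $s_1,\dots,s_{Dj}$ of the map $y\mapsto A^\top y$ are those of the matrices $\iota A$. With probability $1-o(1)$, all of them are at least $j^{-C}$ by (F2), and all but $o(j)$ of them are at least $\sqrt j/\log j$ by (F3). On this event,
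\begin{equation}\label{eq:sv}
\sum_i\log\big(1+\sqrt j/s_i\big)=o(j\log j).
\end{equation}

Two vectors of size at most $\sqrt j$ in the same coset of $\Lambda_0$ differ by $M^\top y$, where $y\in\sO^j$ and $\|A^\top y\|\le2\sqrt D\,j$. The fundamental cells placed at these points $y$ are disjoint. They lie in an ellipsoid with semi-axes $C\sqrt j\,(1+\sqrt j/s_i)$. The unit ball in dimension $Dj$ has volume at most $(C/\sqrt j)^{Dj}$. Comparing volumes and using \eqref{eq:sv}, each coset contains at most
\[
C^j\prod_i\big(1+\sqrt j/s_i\big)=e^{o(j\log j)}
\]
vectors of size at most $\sqrt j$. By Lemma~\ref{lem:index}, there are $e^{o(j\log j)}$ cosets with probability $1-o(1)$. Multiplying the two bounds proves the lemma.
\end{proof}

\end{document}
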